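# Few Servers Suffice: Deterring Repeated Collusion in Multi-Server PIR with Accumulating Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Henry, Psomas and Kate deter collusion among rational PIR servers by rewarding reports and fining the accused. For an infinitely repeated service, their theorem needs a reward that grows with the servers' patience, unless the pool of $\ell$ servers is much larger than the number $k$ queried. We remove this requirement by letting rewards for unreported collusion accumulate.

Our first contract suspends multi-server queries after a report while fees continue, for example by switching to single-server PIR. As in the original game, servers observe who learned each secret and make no side payments. Under the original conditions on the penalty, no Nash equilibrium leaks a secret, for any $\ell\ge k$ and however small the positive reward is. A permanent suspension works for all discount factors, and a finite one suffices if they have a known bound below one. The suspension never occurs in equilibrium.

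If collusion always gives its output to all participants, a second contract needs no suspension and tolerates arbitrary private information and bounded side payments. It needs a slightly stronger penalty condition and a larger deposit. We also show that the original contract has collusive subgame perfect equilibria for some parameters that satisfy the original theorem.

## 1. Introduction

In multi-server private information retrieval (PIR) [2], a user hides the index she wants by splitting her query among $k$ servers. This is much cheaper than single-server PIR [3], but the servers can recover the index by pooling their queries, and the user cannot see them do it.

Gong, Henry, Psomas and Kate [1] address this with payments. A queried server earns a fee $\lambda_s$. A colluder that proves what it learned earns a reward $\lambda_r$, and its partners each pay a penalty $\lambda_p$. Let $V$ be the worth of a secret, $\delta$ the discount factor, and $\ell$ the number of servers from which $k$ are sampled in each run. Their main theorem for the infinitely repeated service [1, Theorem 2] states that all subgame perfect equilibria (SPEs) are non-collusive when

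$$\lambda_r\le\lambda_p,\qquad \lambda_s+\lambda_p>\tfrac1k(\lambda_r+\lambda_p)+V, \tag{1}$$

and

$$\lambda_r>\frac{\delta}{1-\delta}(1-q)V,\qquad q=\binom{\ell-k}{k-1}\Big/\binom{\ell-1}{k-1}. \tag{2}$$

To prevent framing by users, they also require $\lambda_r<(k-1)\lambda_s$. With affordable fees, (2) then forces $\ell$ to grow at least like $\delta/(1-\delta)$. Their example uses 10,000 servers for two-server PIR.

The factor $1-q$ comes from considering strategies in which only the victims of a report shun the reporter. Reports are public, however, so the whole pool can react to one. We therefore seek a contract that needs no large pool and rules out collusion in every equilibrium.

**A receipt game.** Two players can each earn \$100 a day by cooperating. Every day of cooperation leaves a receipt, worth \$1 to whoever hands it in first. Handing in the current day's receipt also costs the partner \$300, and handing in any receipt ends the partnership.

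If receipts lapse overnight, patient players can cooperate forever. If they never lapse, the pile eventually outweighs the future, so there is a last day of cooperation. On that day both players race to hand in the fresh receipt, and both expect to lose. Neither wants a last day, so there is no first one. Our proofs make this intuition rigorous for cartels that randomize, pause, or share their gains unevenly.

### 1.1. Contributions

First, we **replace condition (2) by $\lambda_r>0$** and keep (1) unchanged (Theorem 1). In our contract, rewards do not expire, penalties apply only to the current run, and a report suspends multi-server queries while fees continue. Provided servers observe who learned each secret and make no side payments, no Nash equilibrium leaks a secret. This holds for every $\ell\ge k$ and for unequal discount factors, and it covers both collusion cases of [1]. With a permanent suspension, it extends to runs that include malicious servers and at least two rational ones (Corollary 2).

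Second, we **remove the suspension and the observability assumption** when collusion is fair, meaning that all queried servers learn the secret or none does (Theorem 2). Under a slightly stronger penalty condition, it suffices to accept reports for $T$ runs, where $T\lambda_r>\delta V/(1-\delta)$. Bounded side payments are allowed, and an $\varepsilon$-equilibrium leaks only an $O(\varepsilon)$ fraction of secrets in the long run.

Third, we show that **conditions of this kind are needed** (Proposition 1). The strict inequality in (1) cannot be relaxed for the first contract, and the bound on $T$ is exact for the second when $\ell=k$. The same proposition shows that (1) and (2) do not exclude collusive SPEs under the original contract.

## 2. Preliminaries and overview

### 2.1. Definitions

There are $\ell\ge k\ge2$ risk-neutral servers with perfect recall. Server $i$ has discount factor $\delta_i\in(0,1)$ per run, and $\delta=\max_i\delta_i$. We take $V,\lambda_r>0$ and $\lambda_p,\lambda_s\ge0$.

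**Order of events.** In run $t=1,2,\dots$, a set $K_t$ of $k$ servers is queried. The sequence $(K_t)$ is any random process that the servers cannot influence. Two phases follow.

1. *Collusion phase.* The servers interact, and a set $L_t\subseteq K_t$ of *learners* results. Each learner gains a worth in $[0,V]$ and knowingly obtains evidence that it can keep. We say that it *holds* run $t$. The run is *breached* if $L_t\ne\emptyset$.
2. *Report phase.* Simultaneously and publicly, each server *presents* any set of runs that it holds and that the contract still admits. A *report* is a nonempty presentation.

**Settlement.** Suppose the servers in $Q\neq\emptyset$ present run $u$. A *full settlement* applies the payments of [1]:

- a uniformly random winner in $Q$ receives $\lambda_r$;
- the other $k-1$ members of $K_u$ each pay $\lambda_p$;
- each $i\in K_u$ with $Q\setminus\{i\}\ne\emptyset$ forfeits its fee $\lambda_s$.

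A run is settled at most once.

**Payoffs.** Let $g_i(t)$ be server $i$'s payoff in run $t$ minus what it would earn there if nobody ever colluded. Put

$$U_i(t)=\sum_{u>t}\delta_i^{u-t}g_i(u).$$

Server $i$ maximizes $\mathbb E\,U_i(0)$. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

**Solution concept.** Our guarantees concern all Nash equilibria, mixed ones included, and hence all SPEs. A profile is an *$\varepsilon$-equilibrium* if, for every $i$ and $t\ge1$, no deviation that begins in run $t$ or later raises $i$'s expected payoff by more than $\delta_i^t\varepsilon$. This is an ex ante form of the notion in [17], and $\varepsilon=0$ gives Nash equilibrium.

### 2.2. Threat model

The collusion phase may be any finite game. It may depend on the past and use private messages, signals and mediators. We require only that each queried server can *refuse*, which forces $L_t=\emptyset$. This models $k$-out-of-$k$ PIR. The phase is *fair* if always $L_t\in\{\emptyset,K_t\}$.

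We call the collusion phase of [1] the *basic phase*. Each queried server first chooses to collude ($C$) or refuse ($\bar C$). If all choose $C$, each then supplies a true input ($A$) or a false one ($D$).

- If all play $A$, all learn.
- If two or more play $D$, nobody learns.
- If exactly one plays $D$, it alone learns in the *good case*, and nobody learns in the *bad case*.

All actions in the basic phase are observed. The bad case is fair and the good case is not.

Side payments are excluded unless we say otherwise. As in [1], false accusations are handled outside the game (Section 3.4).

### 2.3. Solution overview

**Bounty contract $\mathsf B_h$**, for $h\in\{0,1,\dots,\infty\}$.

1. If the current run is presented, it is fully settled.
2. Earlier runs remain admissible. If one is presented, a uniformly random presenter receives $\lambda_r$, and nobody loses a penalty or a fee.
3. After a run with a report, all existing evidence becomes inadmissible and the next $h$ runs are *suspended*. In a suspended run no breach is possible and fees are paid as usual.

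The same servers can serve suspended runs with single-server PIR. A server faces at most one penalty between suspensions, so its deposit need only cover one penalty.

**Window contract $\mathsf W_T$**, for $T\in\{1,2,\dots,\infty\}$. Run $u$ is admissible during runs $u,\dots,u+T-1$ and is fully settled when presented. Nothing is ever suspended. The game analyzed in [1] is $\mathsf W_1$. Up to $T$ penalties must be collectable from a server.

## 3. Collusion deterrence

### 3.1. A single run

Define

$$\gamma=k\lambda_s+(k-1)\lambda_p-\lambda_r-kV.$$

The second inequality in (1) says exactly that $\gamma>0$.

**Lemma 1.** *Assume (1). If a run is breached and all its learners present it at once, then the worths and settlement payments of that run sum to at most $-\gamma/2$.*

*Proof.* With two or more learners all $k$ fees are forfeited, and the sum is at most $-\gamma$. With one learner it is at most $V+\lambda_r-(k-1)(\lambda_p+\lambda_s)$. This is at most $-\gamma/2$ because

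$$(k-1)(\lambda_p+\lambda_s)\ge\tfrac k2(\lambda_p+\lambda_s)=\tfrac12(\gamma+kV+\lambda_r+\lambda_p)\ge\tfrac\gamma2+V+\lambda_r.\qquad\blacksquare$$

Let $\sigma^0$ be the profile in which every server always refuses and always presents every admissible run it holds. In the basic phase it also plays $D$ if the second round is reached.

**Lemma 2.** *Under either contract, $\sigma^0$ is a Nash equilibrium. With the basic phase it is an SPE.*

*Proof.* Since $k\ge2$, no server can cause a breach alone. This gives the first claim.

For the second, payoffs in run $t$ are $O(t)$, so it suffices to check one-shot deviations. A lone switch to $C$ has no effect. A lone switch to $A$ has no effect or creates evidence against the deviator. Withholding a held run delays or forfeits its reward, and gives up any chance of escaping a penalty if someone else presents it. ∎

### 3.2. Non-collusion outcome in repeated games

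Put

$$\eta=\delta^{h+1}\,\frac{V+\lambda_r}{1-\delta},$$

so that $\eta=0$ when $h=\infty$.

**Theorem 1.** *Let $\ell\ge k\ge 2$ and $\lambda_r>0$, and assume (1). Suppose that there are no side payments and that all servers observe $L_t$ before the report phase of run $t$. Let $h=\infty$, or more generally let*

$$\ell\eta<\min\{(1-\delta)\lambda_r,\ \gamma/2\}. \tag{3}$$

*Then in every Nash equilibrium under $\mathsf B_h$, with probability one no run is breached or suspended.*

An equilibrium exists by Lemma 2. The observability assumption holds in the basic phase. For $\ell=k$, it only asks that the servers know the result of their own attempt to collude.

*Proof.* Fix an equilibrium. Let $\tau\le\infty$ be the first run with a report. Let $M_t$ count the breaches in runs $1,\dots,t$, and let $n_i(t)$ count those in which $i$ learned. Then $\sum_i n_i(t)\ge M_t$.

A server *cashes out* if it presents everything it holds and refuses in all later runs. Its later payoffs are then zero, since old runs carry no penalty.

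Each future run brings a server at most one worth and one reward. Therefore

$$U_i(\tau)\le\eta\ \text{ if }\tau<\infty,\qquad U_i(t)\le\delta\lambda_r n_i(t)+\frac{\delta(V+\lambda_r)}{1-\delta}\ \text{ if }\tau>t. \tag{4}$$

A run has at most $k$ holders, and (3) gives $\eta<\lambda_r/k$. Hence:

$(\ast)$ Whatever the others present, adding one held run to $i$'s presentation raises $i$'s expected current payoff by at least $\lambda_r/k>\eta$.

**Step 1: waiting must be worth as much as cashing out.** We claim that for every $t\ge0$ and every event $E$ determined by $L_1,\dots,L_t$,

$$\mathbb E[U_i(t);\,E,\tau>t]\ \ge\ \lambda_r\,\mathbb E[n_i(t);\,E,\tau>t]. \tag{5}$$

For $t=0$ this holds because always refusing yields zero.

For $t\ge1$, let $i$ follow its strategy until it has drawn its presentation for run $t$. It deviates only if $E$ holds, no earlier report was made, and the drawn presentation is empty. In that case it cashes out if $n_i(t)\ge1$. If $n_i(t)=0$, it stays silent and, provided nobody reports in run $t$, refuses forever.

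Couple this play with the equilibrium play. On $E\cap\{\tau>t\}$, the payoff of $i$, discounted to run $t$, changes by $\lambda_r n_i(t)-U_i(t)$. The only other change occurs when $i$ cashes out while another server reports in run $t$. There $i$ gains more than $\eta$ in conditional expectation by $(\ast)$, and loses at most $\eta$ by (4). Since the deviation is not profitable, (5) follows.

**Step 2: the number of unreported breaches is bounded.** Suppose $\Pr[M_t=m,\tau>t]>0$. Apply (5) with $E=\{M_t=m\}$, use (4), and sum over $i$. This gives

$$(1-\delta)\lambda_r m\le\frac{\ell\delta(V+\lambda_r)}{1-\delta}.$$

So there is a largest integer $N\ge0$ such that $\Pr[M_t=N,\tau>t]>0$ for some $t\ge0$.

**Step 3: every learner reports the next breach.** Consider the event $\{M_t=N+1,\ \tau\ge t\}$, which all servers recognize before the report phase of run $t$. By maximality of $N$, we have $\tau=t$ almost surely on this event.

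Let a learner whose drawn presentation omits run $t$ on this event cash out instead. It gains more than $\eta$ by $(\ast)$ and loses at most $\eta$ by (4). Such omissions therefore have probability zero.

**Step 4: the servers cannot all be paid enough to wait.** Choose $t_0$ such that $F=\{M_{t_0}=N,\ \tau>t_0\}$ has positive probability, taking $t_0=0$ if $N=0$. Define $G_i=g_i(\tau)+U_i(\tau)$ if $\tau<\infty$, and $G_i=0$ otherwise. Each $G_i$ is bounded on $F$.

On $F$, maximality of $N$ implies that almost surely no run strictly between $t_0$ and $\tau$ is breached. All payoffs in those runs vanish. Thus $U_i(t)=\delta_i^{\tau-t}G_i$ for $t_0\le t<\tau$, and summing a geometric series gives

$$\delta_iG_i=U_i(t_0)+(1-\delta_i)\sum_{t>t_0}U_i(t)\mathbf 1\{\tau>t\}\quad\text{on }F.$$

The absolute values of the terms on the right sum to at most $|G_i|$, so we may take expectations term by term. Apply (5) with $E=\{M_{t_0}=N\}$ at every $t\ge t_0$. The first term contributes at least $\lambda_r\mathbb E[n_i(t_0);F]$, and the others contribute at least zero. Dividing by $\delta_i\le\delta$ and summing over $i$ yields

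$$\mathbb E\Big[\sum_iG_i\ \Big|\ F\Big]\ge\frac{\lambda_rN}{\delta}. \tag{6}$$

On the other hand, the $N$ old runs pay at most $\lambda_rN$ in total. If run $\tau$ is breached, Step 3 and Lemma 1 apply to it. Together with (4), this gives

$$\sum_iG_i\le\lambda_rN+\ell\eta-\tfrac\gamma2\mathbf 1\{L_\tau\ne\emptyset\}\quad\text{almost surely on }F\cap\{\tau<\infty\}. \tag{7}$$

If $N\ge1$, then (6) and (7) imply $\ell\eta\ge\lambda_r(1-\delta)/\delta$, contradicting (3). So $N=0$, and $F$ has probability one.

Almost surely, then, no breach precedes run $\tau$, and a report in run $\tau$ requires $L_\tau\neq\emptyset$. Now (6) and (7) give

$$0\le(\ell\eta-\gamma/2)\Pr[\tau<\infty].$$

By (3), $\tau=\infty$ almost surely. Since $N=0$, no run is breached. ∎

### 3.3. Deterrence without suspension

For fair collusion, it is enough to let the original contract accept late reports. Put

$$\gamma'=(k-1)(\lambda_p+\lambda_s)-\lambda_r-kV=\gamma-\lambda_s,\qquad \rho_i=\frac{1-\delta_i}{\delta_i},\qquad\rho=\min_i\rho_i.$$

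**Theorem 2.** *Let $\ell\ge k\ge2$, and let the collusion phase be fair, with arbitrary private information. Allow voluntary side payments during that phase, bounded by a constant per run. Suppose that*

$$\gamma'>0\qquad\text{and}\qquad T\lambda_r>\frac{\delta}{1-\delta}V.$$

*Then the following hold under $\mathsf W_T$.*

*(a) In every Nash equilibrium, with probability one no run is breached.*

*(b) In every $\varepsilon$-equilibrium,*

$$\limsup_{t\to\infty}\frac1t\sum_{u\le t}\Pr[L_u\ne\emptyset]\ \le\ \frac{\varepsilon\sum_i\rho_i}{\min\{\gamma',\ k(T\lambda_r\rho-V)\}}.$$

For $T=\infty$, the second hypothesis holds for every $\lambda_r>0$ and $\delta<1$, and we read $1/T$ as $0$.

*Proof.* Fix an $\varepsilon$-equilibrium with $\varepsilon\ge0$. Set

$$\kappa=\rho-\frac{V}{T\lambda_r}>0,\qquad a=1+\frac V{\lambda_r},\qquad c=\varepsilon\sum_i\rho_i.$$

Call run $u$ *open at $t$* if it is breached, $t-T<u\le t$, and it is unsettled at the end of run $t$. Let $x_t$ be the expected number of runs open at $t$. Let $b_t$ and $f_t$ be the expected numbers of runs breached and settled, respectively, by the end of run $t$.

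A breached run that is unsettled at $t$ is either open at $t$ or was open at $T$ earlier times. Hence

$$b_t-f_t\le x_t+\frac1T\sum_{u<t}x_u. \tag{8}$$

**Step 1: open runs must be backed by future gains.** Consider the following deviation. In run $t$, server $i$ presents every admissible run it holds. Afterwards it refuses and makes no side payments.

It gains $\lambda_r$ for each run it holds that would have been open at $t$. It loses nothing in expectation on runs that others present. By fairness, it held every breached run in which it was queried, so no liability remains and its later payoffs are nonnegative.

Therefore $v_i(t):=\mathbb E\,U_i(t)+\varepsilon$ is at least $\lambda_r$ times the expected number of open runs that $i$ holds. For $t=0$, refusing and paying nothing from the start gives the same conclusion. Each open run has $k$ holders, so

$$v_i(t)\ge0,\qquad w_t:=\sum_iv_i(t)\ge k\lambda_rx_t. \tag{9}$$

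**Step 2: total payoffs.** Let $W_t=\sum_{u=0}^{t-1}w_u$. The definition of $U_i$ gives

$$\mathbb E\,g_i(u)=(1+\rho_i)v_i(u-1)-v_i(u)-\rho_i\varepsilon.$$

Summing over $i$ and $1\le u\le t$, and using $v_i\ge0$, we get

$$\sum_i\sum_{u\le t}\mathbb E\,g_i(u)\ge\rho W_t-w_t-ct.$$

Side payments cancel in this total. Each breach adds at most $kV$ to it, and each settlement removes at least $kV+\gamma'$. By (8) and (9), the total is therefore at most

$$kV(b_t-f_t)-\gamma'f_t\le\frac V{\lambda_r}\Big(w_t+\frac{W_t}T\Big)-\gamma'f_t.$$

Combining the two bounds with $w_t=W_{t+1}-W_t$ gives

$$\gamma'f_t-ct\le aW_{t+1}-(a+\kappa)W_t. \tag{10}$$

**Step 3: future gains cannot grow exponentially.** Payoffs in run $t$ are $O(t)$, so $W_t=O(t^2)$. Let $\beta=a/(a+\kappa)<1$. Multiply (10) by $\beta^t$ and sum over $t\ge s$.

The right side telescopes to $-a\beta^{s-1}W_s$. Since $f_t\ge f_s$, the left side is at least

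$$\frac{\beta^s}{1-\beta}\Big(\gamma'f_s-c\Big(s+\frac{\beta}{1-\beta}\Big)\Big).$$

Using $\beta/(1-\beta)=a/\kappa$, we obtain for every $s\ge1$

$$\gamma'f_s+\kappa W_s\le c\,(s+a/\kappa). \tag{11}$$

If $\varepsilon=0$, then all $f_s$ and $W_s$ vanish. By (9) all $x_s$ vanish, and by (8) so do all $b_s$. This proves (a).

In general, (8), (9) and (11) give

$$b_s\le f_s+\frac{W_s}{k\lambda_rT}+x_s\le\frac{c\,(s+a/\kappa)}{\min\{\gamma',\ k\lambda_rT\kappa\}}+x_s.$$

We have $x_0=0$ and $x_{u+1}\le x_u+1$. Hence

$$x_s^2/2\le\sum_{u\le s}x_u\le \frac{W_{s+1}}{k\lambda_r}=O(s),$$

so $x_s=O(\sqrt s)$. Since $\lambda_rT\kappa=T\lambda_r\rho-V$, part (b) follows. ∎

### 3.4. Existence of solution

**False accusations.** We keep the two safeguards of [1]. A rejected accusation costs a fine $\lambda_f>\frac{\omega+2}{\omega}\lambda_r$, where $\omega$ is the number of random companion queries, and we charge it per presented run. Fees satisfy $(k-1)\lambda_s>\lambda_r$.

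Under $\mathsf B_h$, the user also prepays $\lambda_r$ to fund the bounty on her run. A user who supplies servers with evidence thus cannot make the contract pay out more than she paid in.

**Corollary 1.** *For every $\ell\ge k\ge2$ and $\xi\in(0,1)$, the values*

$$\lambda_p=\frac{kV}{k-1},\qquad\lambda_s=\frac{\xi V}{k+1},\qquad\lambda_r=\frac{\lambda_s}2$$

*satisfy the numerical hypotheses of Theorem 1 with $h=\infty$ and of Theorem 2 with $T=\infty$, for all discount factors. They also satisfy $(k-1)\lambda_s>\lambda_r$, and a query costs less than $\xi V$.*

*Proof.* We have $\lambda_r\le\lambda_p$ and $\gamma>\gamma'=(k-1)\lambda_s-\lambda_r>0$. A query costs at most $(k+\frac12)\lambda_s$. ∎

For an example with a finite suspension, take $\ell=k=2$, $V=100$, $\lambda_s=1$, $\lambda_p=200$, $\lambda_r=0.995$ and $\delta=0.99$. Then (1) holds, and (3) holds with $h=1500$.

## 4. Malicious servers

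Suppose now that only the servers in a set $R$ are rational. The others follow arbitrary fixed strategies of the game. The payment conditions below are those of [1, Corollary 3], again with (2) replaced by $\lambda_r>0$.

**Corollary 2.** *Suppose that learner sets are observed, there are no side payments, and every $K_t$ contains at least two rational servers. Let $0<\lambda_r\le\lambda_p$ and $\lambda_s+\lambda_p>\frac12(\lambda_r+\lambda_p)+V$. If every rational server plays a best response under $\mathsf B_\infty$, then with probability one no rational server ever learns a secret. If the collusion phase is fair, then almost surely no run is breached.*

*Proof.* Let $\gamma_2=2\lambda_s+\lambda_p-\lambda_r-2V>0$. Then $\lambda_p+\lambda_s\ge V+\lambda_r+\gamma_2/2$.

Consider a run with $m\ge2$ rational servers in which all rational learners present it at once. If there is exactly one rational learner, the rational servers' total is at most $V+\lambda_r-(\lambda_p+\lambda_s)\le-\gamma_2/2$. If there are several, it is at most

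$$mV+\lambda_r-(m-1)\lambda_p-m\lambda_s=-\gamma_2-(m-2)(\lambda_p+\lambda_s-V)\le-\gamma_2.$$

This replaces Lemma 1.

Repeat the proof of Theorem 1 with $\eta=0$. Let $M_t$ count the runs with a rational learner, and take all sums over $R$. Only deviations by rational servers are used. Inequalities (6) and (7) give first $N=0$ and then $\Pr[\tau<\infty,\ L_\tau\cap R\ne\emptyset]=0$. No breach is possible after run $\tau$.

Finally, in a fair phase every breach has a rational learner. ∎

If one committee of $k$ servers is sampled once and kept, the single event that it has two rational members secures all runs.

## 5. Necessity of the conditions

In this section the collusion phase is the basic one, and every learner gains exactly $V$. All servers have discount factor $\delta$, and the sets $K_t$ are independent and uniform.

**Proposition 1.** *In each of the following situations, some SPE has a breach with probability one.*

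*(a) The contract is $\mathsf W_T$ and $T\lambda_r\le\frac k\ell\cdot\frac{\delta}{1-\delta}V$. Here every run is breached.*

*(b) The contract is $\mathsf B_h$, the bad case holds, and $\gamma\le0$.*

*(c) The contract is $\mathsf B_h$, $\ell=k$, and $\delta^{h+2}V\ge\lambda_r$.*

*(d) The contract is $\mathsf W_\infty$, the good case holds, $\ell=k=2$, and $\lambda_r\le\min\{\delta(\lambda_p+\lambda_s),\ \delta^2V/(1-\delta^2)\}$.*

*Proof.* In each case we specify a path of play and switch to $\sigma^0$ immediately after any deviation. By Lemma 2, it suffices to check deviations from the path.

(a) Queried servers always play $C$ and $A$, and nobody reports. A deviator collects at most $T$ rewards. It gives up later secrets worth $\frac k\ell\frac\delta{1-\delta}V$ in expectation.

(b) In run 1 the queried servers play $C$ and $A$, and all of them report. Play then follows $\sigma^0$. Each queried server expects $-\gamma/k\ge0$. A deviation in the collusion phase yields zero, and omitting the report only loses the chance to win.

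(c) Play repeats a cycle of $h+2$ runs. In the first run all collude and stay silent. In the second all refuse and present the first. The remaining $h$ runs are suspended. A deviation in the first run gains at most $\lambda_r$ and loses at least $\delta^{h+2}V$. A deviation in the second gains nothing.

(d) Both servers always play $C$, and nobody reports. Server 1 plays $D$ in odd runs and $A$ in even runs, and server 2 does the opposite. They thus take turns as sole learner.

A deviator that alone holds $n\ge1$ runs faces at least $n-1$ runs held by its partner, who presents them by the next run. Its net settlement payoff is at most

$$n\lambda_r-\delta(n-1)(\lambda_p+\lambda_s)\le\lambda_r,$$

and it is at most zero if $n=0$. A jointly held run arises only if the designated learner switches to $A$. At that moment it holds no more runs than its partner, so the bound $\lambda_r$ still applies. No deviation yields an extra secret, and every deviation gives up later secrets worth at least $\delta^2V/(1-\delta^2)$. ∎

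**What is tight.** By (a), the bound on $T$ in Theorem 2 is exact for $\ell=k$. By (b), Theorem 1 needs $\gamma>0$. By (c), for $\ell=k$ the suspension must satisfy $h+2>\ln(V/\lambda_r)/\ln(1/\delta)$.

Part (d) shows that Theorem 2 fails without fairness, because old evidence lets the servers hold each other hostage. This is why $\mathsf B_h$ attaches no penalty to old runs.

**The original contract.** Take $T=1$, $\ell=10^4$, $k=2$, $V=100$, $\lambda_s=1$, $\lambda_p=200$, $\lambda_r=0.995$ and discount factor $0.99$. This is the example of [1], with the reward raised from $0.99$ so that it exceeds the bound $9900/9999$ in (2). Both (1) and (2) hold. Yet the threshold in (a) is $1.98$, so some SPE leaks every secret.

The proof in [1] discounts once per run in which a given server is queried. That discount factor $\hat\delta$ satisfies $\frac{\hat\delta}{1-\hat\delta}=\frac k\ell\frac\delta{1-\delta}$, and with $\hat\delta=0.99$ the threshold becomes $9900$. Under either reading, [1, Theorem 2] does not extend from the bilateral punishments examined in its proof to all SPEs.

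## 6. Related work

**Deterring privacy-targeted collusion.** The stage game, payment rules and safeguards against false accusations come from [1]. For small $\ell$, that paper suggests replacing all servers at fixed intervals. Our contracts keep the same servers and the same protocol forever in equilibrium. We know of no earlier result that does this while removing condition (2).

Gong, Kate, Maji and Nguyen [4] develop deterrence mechanisms for verifiable secret sharing. Dziembowski et al. [5] construct sharing schemes in which illegal reconstruction produces evidence.

Kelkar et al. [6] allow colluders to punish whistleblowers through binding contracts. They show that unconditional security is then impossible, and they give a protocol against bounded retaliation. We do not overcome that impossibility. If retaliation occurs only after a deviation and costs at most $\varepsilon$, Theorem 2(b) bounds the long-run leak rate under its hypotheses.

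Lin et al. [7] determine the penalty needed when one leak exposes many future rounds. Leaks are public in their model, whereas ours stay hidden until someone reports.

**Leniency and whistleblowing.** Rewards for cartel informants were studied by Spagnolo [8] and by Aubert, Rey and Kovacic [9]. Liabilities that accumulate during a cartel's life appear in Harrington [10]. They also appear in Alventosa et al. [11], whose centipede-style model of self-reporting is the closest to ours in spirit. Our results rest on accumulating the reward.

Buccirossi and Spagnolo [12] observed that the threat of reporting can itself enforce an illegal deal, which is the effect in Proposition 1(d). Bendor et al. [13] study reshuffling teams as a remedy for corruption.

**Repeated games.** Proposition 1(a) is a standard trigger construction with community enforcement [14]. The unraveling in Theorem 1 is related to the centipede game [15]. Examining the largest outstanding stock, and excluding its exponential growth, parallels Bulow and Rogoff's argument on sovereign debt [16].

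## 7. Concluding remarks and future directions

When rewards accumulate, $k$ servers and arbitrarily small fees suffice to deter collusion in the infinitely repeated game of [1].

Each contract has a cost. Theorem 1 needs a credible fallback for suspended runs and observed learner sets. Theorem 2 needs fair collusion and liability for up to $T$ runs. Both assume that learners can keep evidence and that old evidence remains verifiable. Like the game of [1], both model collusion on a query as taking place during its own run.

**Future directions.** We leave open whether a penalty of order $V$ suffices when collusion is unfair and learner sets are private. It would also be useful to know the smallest deposit that deters collusion without any suspension.
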